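# WHICH LEARNING PROBLEMS HAVE GRADIENT-DOMINATED OBJECTIVE FUNCTIONS? A STATISTICAL QUERY CHARACTERIZATION AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lei & Ying (2021) showed that accurate optimization implies generalization when the loss is nonnegative and $L$-smooth, the empirical risk is $\beta$-gradient-dominated, and $L/\beta$ is at most a quarter of the sample size $n$. We ask which problems can be brought under these hypotheses by a choice of model and loss. For distribution-free realizable classification on finite domains, at any fixed small accuracy, we prove that this is possible with polynomial $n$ exactly when the class is learnable with polynomially many statistical queries. More generally, we convert any sufficiently accurate statistical query algorithm, for any finite class of bounded losses and any family of distributions, into a surrogate loss whose empirical risk is globally gradient-dominated with high probability. As a consequence, halfspaces on $\{0,1\}^d$ have such a surrogate with $n=\mathrm{poly}(d)$, whereas a convex one requires $n=2^{\Omega(d)}$. The construction is information-theoretic: it uses exponentially many parameters, and the degree of the polynomial depends on the accuracy.

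## 1 INTRODUCTION

Gradient dominance, or the Polyak-Łojasiewicz (PL) condition, is a standard substitute for convexity in learning theory. It gives linear convergence of gradient descent (Karimi et al., 2016), and it makes near-minimizers of the empirical risk stable (Charles & Papailiopoulos, 2018). Lei & Ying (2021) obtained a fast rate from it. For nonnegative $L$-smooth losses whose empirical risks $F_S$ are $\beta$-PL with $L\le n\beta/4$, the output $\mathbf w_S$ of any algorithm satisfies

$$\mathbb E[F(\mathbf w_S)-\hat F_S]\le \frac{16L\,\mathbb E[\hat F_S]}{n\beta}+\frac{L\,\mathbb E[F_S(\mathbf w_S)-\hat F_S]}{2\beta},\tag{1.1}$$

where $F$ is the population risk and $\hat F_S=\inf F_S$. Their aim was to explain why expressive non-convex models generalize when they can fit the data.

How much (1.1) can explain depends on which problems admit a loss satisfying its hypotheses. The standard examples with $L/\beta$ well below $n$ are essentially linear models. At the other end, a lookup table attains $L/\beta=n$ on every problem and does not generalize (Example 1). It is therefore natural to ask whether the regime of (1.1) contains any problem that convex methods cannot handle, and where it ends. We answer both questions for finite problems, with no restriction on the number of parameters.

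1. We show that statistical query (SQ) algorithms can be turned into gradient-dominated losses, for any family of distributions. The loss is smooth and bounds the target loss from above. With high probability its empirical minimum is within $\epsilon$ of the best training error, and the PL inequality holds at every parameter, without additive error, with $L/\beta\le\epsilon n$. For fixed $\epsilon$, a polynomial SQ algorithm gives a polynomial $n$. Conversely, such a loss yields an SQ algorithm of accuracy $4\epsilon$.

2. For distribution-free realizable classification the two directions match up to polynomials at fixed $\epsilon$, and the PL inequality holds on every realizable sample. Thus (1.1) can certify the learning of halfspaces on $\{0,1\}^d$ from polynomially many examples without a margin assumption, which it cannot do through any convex surrogate. For parities it cannot do so through any surrogate.

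## 2 RELATED WORK

**Gradient dominance**. Generalization under the PL condition was studied by Charles & Papailiopoulos (2018) and Lei & Ying (2021). Liu et al. (2022) verified a local form of the condition for wide networks, and Frei & Gu (2021) studied relaxed forms with an additive error. Boumal et al. (2026) describe the structure of a single smooth PL function. Our question concerns one loss that must be PL for many samples at once.

**Statistical queries and gradient methods**. The SQ model is due to Kearns (1998). Feldman et al. (2017) implemented first-order methods by queries and deduced lower bounds for convex relaxations. The easy direction of our theorem adapts their argument. In the other direction, Abbe et al. (2021) simulate any SQ algorithm by gradient descent on a designed model from a designed initialization. This is the closest earlier result. It controls one trajectory and gives no guarantee about other stationary points or about the empirical minimum, both of which (1.1) needs. Feldman (2012) obtained monotone evolution algorithms from SQ learners under a fixed distribution. Our search tree uses the multiplicative-weights simulation of queries of Hardt & Rothblum (2010), Gupta et al. (2011) and Feldman (2017). Gibbs distributions and the parametrization of probabilities by squares are standard tools.

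**Limits of convex surrogates**. Ben-David et al. (2002) showed that many classes have no large-margin embedding, and Chornomaz et al. (2025) studied general reductions to convex optimization. We use the margin bounds that follow from Buhrman et al. (2007), Hatami et al. (2022) and Ahmed et al. (2024).

## 3 MAIN RESULTS

A *problem* consists of finite sets $\mathcal Z$ and $\mathcal H$, a target loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and a family $\mathcal P$ of distributions on $\mathcal Z$. Its size is $s=\log(e|\mathcal Z||\mathcal H|)$. For a signed measure $\mu$ write $\ell_\mu(h)=\sum_z\mu_z\ell(h;z)$ and $\mathrm{opt}(\mu)=\min_h\ell_\mu(h)$. We extend $\ell$ linearly to $\pi\in\mathbb R^{\mathcal H}$. A sample $S\in\mathcal Z^n$ has empirical distribution $p_S$, and a loss $f$ has empirical risk $F_S(\mathbf w)=\frac1n\sum_if(\mathbf w;z_i)$. Unmarked norms are Euclidean.

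**Definition 1** (Gradient-dominated Surrogate). An *$(n,\epsilon)$-surrogate* consists of a finite-dimensional Euclidean space $\mathcal W$, a distribution $\pi_{\mathbf w}$ on $\mathcal H$ for each $\mathbf w\in\mathcal W$, a loss $f:\mathcal W\times\mathcal Z\to\mathbb R_+$, and constants with $1\le L/\beta\le\epsilon n$, such that:

(i) Each $f(\cdot;z)$ is $L$-smooth, $f(\mathbf w;z)\ge\ell(\pi_{\mathbf w};z)$, and $f(0;z)\le n$.

(ii) For every $\rho\in\mathcal P$, a sample $S\sim\rho^n$ is *good* with probability at least $1-n^{-5}$. This means that

$$\hat F_S\le\mathrm{opt}(p_S)+\epsilon\quad\text{and}\quad F_S(\mathbf w)-\hat F_S\le\frac1{2\beta}\|\nabla F_S(\mathbf w)\|^2\quad\forall\mathbf w\in\mathcal W.\tag{3.1}$$

**Definition 2** (SQ Learner). A *$(k,\alpha)$-learner* draws a random seed from a finite set and adaptively asks $k$ queries $\phi:\mathcal Z\to[-1,1]$. It then outputs a distribution $\pi$ on $\mathcal H$. For every $\rho\in\mathcal P$ and every oracle whose answers are within $1/k$ of $\langle\rho,\phi\rangle$, it must satisfy $\mathbb E[\ell_\rho(\pi)]\le\mathrm{opt}(\rho)+\alpha$.

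**Theorem 1** (Main Theorem). *There is an absolute constant $K$ such that the following holds for every problem and every $\epsilon\in(0,1/32]$. Put $J=\lceil K/\epsilon^2\rceil$ and $\alpha=(16s)^{-J}$.*

*(a) If there is a $(k,\alpha)$-learner, then there is an $(n,\epsilon)$-surrogate for every $n\ge(k/\alpha)^K$. For this surrogate, every $S\in\mathcal Z^n$ with $p_S\in\mathcal P$ is good.*

*(b) If there is an $(n,\epsilon)$-surrogate, then there is a deterministic $(k,4\epsilon)$-learner with $k\le(n\log(e|\mathcal Z|))^K$.*

Part (b) is proved in Appendix A and part (a) in Appendix B. For fixed $\epsilon$, the accuracy $\alpha$ is inverse polynomial in $s$. Hence a problem that is solvable to every accuracy $\alpha$ with $k=\mathrm{poly}(s/\alpha)$ has a surrogate with $n=\mathrm{poly}(s)$.

**Remark 1** (Idea of the proof). An SQ algorithm finds a good hypothesis, but the PL inequality measures the gap to the exact empirical minimum. That minimum depends on individual examples, which the queries do not see. We therefore give the model three blocks of parameters. The first memorizes the sample. The second runs the SQ algorithm as a local search, to compensate for errors in the memory. The third minimizes an entropy-regularized training error, and the other two push it away from its saddle points.

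Suppose that the memory is wrong on a fraction $D$ of the sample. Its squared gradient may then be as small as $D/n$, while the loss of the third block may be suboptimal by $D$. This gives only $L/\beta\gtrsim n$. However, at inverse temperature $\lambda$ the suboptimality is also $O(\lambda D^2)$ by regularization, and $O(s/\lambda)$ because the search succeeds. With $\lambda_j=(16s)^j$ we have

$$\sum_{j=1}^J\min\{\lambda_jD^2,\ D,\ s/\lambda_j\}\le3D\qquad\text{for all }D\ge0.\tag{3.2}$$

Indeed, the terms with $\lambda_jD\le1$ sum to at most $16D/15$, the next term is at most $D$, and the rest sum to at most $D/15$. Averaging over $J$ temperatures therefore divides the suboptimality, and with it the condition number, by a factor of order $J$.

**Example 1.** The restriction on $L/\beta$ is essential in part (b). For binary classification take $f(\mathbf w;x,y)=(1-yw_x)^2$ and predict $\mathrm{sign}(w_x)$. This loss is $2$-smooth and dominates the zero-one loss. Every consistently labeled sample has $\hat F_S=0$ and is PL with $\beta=2/n$. So $L/\beta=n$ is attainable for every concept class.

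## 4 APPLICATIONS

### 4.1 REALIZABLE CLASSIFICATION

Let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ with $\mathcal X$ finite, and put $s_0=\log(e|\mathcal X||\mathcal C|)$. Let $\ell$ be the zero-one loss and $\mathcal H$ the set of all classifiers. Let $\mathcal P$ contain all distributions on $\mathcal X\times\{\pm1\}$ that are labeled by some $c\in\mathcal C$.

Denote by $\mathrm{PL}_\epsilon(\mathcal C)$ the least $n$ for which an $(n,\epsilon)$-surrogate exists. Denote by $\mathrm{SQ}(\mathcal C)$ the least $k$ for which there is a $(k,1/4)$-learner with outputs in a fixed set of at most $2^k$ classifiers. Up to a polynomial change in $k$, the last restriction is automatic for deterministic learners and for polynomial-time learners.

**Theorem 2.** *There is an absolute constant $K'$ such that, for all $\epsilon\in(0,1/32]$,*

$$\mathrm{SQ}(\mathcal C)\le\big(s_0\,\mathrm{PL}_\epsilon(\mathcal C)\big)^{K'},\qquad \mathrm{PL}_\epsilon(\mathcal C)\le\big(s_0\,\mathrm{SQ}(\mathcal C)/\epsilon\big)^{K'/\epsilon^2}.$$

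*The second bound is attained by a surrogate for which every realizable sample of size $n$ is good.*

For this surrogate (1.1) applies to every $\rho\in\mathcal P$. The expected test error of any algorithm is then at most $2\epsilon+\frac{\epsilon n}2\mathbb E[F_S(\mathbf w_S)-\hat F_S]$. Moreover, gradient descent from any initialization halves the optimization error every $O(n)$ steps.

**Remark 2.** The surrogate has $\hat F_S\le\epsilon$, and one cannot require $\hat F_S=0$. By (1.1), that would give zero test error under every realizable distribution, including those whose informative points almost never appear in the sample.

### 4.2 GRADIENT DOMINANCE VERSUS CONVEXITY

**Theorem 3.** *Fix $\epsilon\in(0,1/32]$. For realizable classification on $\{0,1\}^d$, the least $n$ admitting an $(n,\epsilon)$-surrogate obeys the bounds in Table 1.*

| Class | Every $f(\cdot;z)$ convex | No convexity required |
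|---|---|---|
| Halfspaces | at least $2^{\Omega(d)}$ | at most $\mathrm{poly}(d)$ |
| Decision lists | at least $2^{\Omega(d^{1/3})}$ | at most $\mathrm{poly}(d)$ |
| Parities | at least $2^{\Omega(d)}$ | at least $2^{\Omega(d)}$ |

Table 1: Sample size at which a gradient-dominated surrogate exists, for fixed $\epsilon$ and any number of parameters.

**Remark 3.** Parities are computed by ReLU networks with one hidden layer of width $O(d)$. Hence no architecture, regularizer or amount of over-parametrization gives a surrogate for all such target networks at polynomial sample size.

Theorems 2 and 3 are proved in Appendix C.

## 5 CONCLUSIONS

For finite realizable classification at fixed accuracy, the hypotheses of Lei & Ying (2021) can be met at polynomial sample size exactly for the SQ-learnable classes. Some of these classes require exponential sample size under convexity. Our construction uses exponentially many parameters, its exponent grows like $\epsilon^{-2}$, and its condition number is a constant fraction of $n$. We do not know whether any of these three features can be removed in general.

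## A PROOF OF THEOREM 1(b)

**Lemma A.1.** *Let $\psi$ map $\mathcal Z$ into a Euclidean unit ball, and let $0<\xi<1$. A deterministic algorithm estimates $\mathbb E_\rho\psi$ within $\xi$ using $m=O(\xi^{-4}\log(e|\mathcal Z|))$ queries of tolerance $\xi/(8\sqrt m)$.*

*Proof.* The Johnson-Lindenstrauss lemma gives a linear map $A$ into $\mathbb R^m$ that preserves all inner products $\langle\psi(z),\psi(z')\rangle$ within $\xi^2/8$. Query the coordinates of $A\psi/2$ and choose any distribution $q$ consistent with the answers. Then $\|\mathbb E_\rho A\psi-\mathbb E_qA\psi\|\le\xi/2$, so

$$\|\mathbb E_\rho\psi-\mathbb E_q\psi\|^2\le\xi^2/4+\|\rho-q\|_1^2\,\xi^2/8\le\xi^2.\qquad\square$$

*Proof of Theorem 1(b).* Rescale $\mathbf w$ so that $L=1$. Nonnegativity and smoothness give $\|\nabla f\|^2\le2f$. Since $f(0;z)\le n$, on the ball $\mathcal B=\{\|\mathbf w\|\le2n^{3/2}\}$ we have $f\le4n^3$ and $\|\nabla f\|\le3n^{3/2}$.

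Fix $\rho\in\mathcal P$ and $\mathbf w\in\mathcal B$, and let $F=\mathbb E_\rho f$. Independence gives $\mathbb E\|\nabla F_S(\mathbf w)\|^2\le\|\nabla F(\mathbf w)\|^2+2F(\mathbf w)/n$. Samples that are not good contribute at most $4n^{-2}\le\epsilon$ to $\mathbb EF_S(\mathbf w)$. Taking expectations in (3.1) yields

$$(1-\epsilon)F(\mathbf w)\le\mathrm{opt}(\rho)+2\epsilon+\tfrac{\epsilon n}2\|\nabla F(\mathbf w)\|^2.$$

Put $\xi=1/(5\sqrt n)$ and start at $\mathbf w=0$. Use Lemma A.1 to find $g$ within $\xi$ of $\nabla F(\mathbf w)$. Stop if $\|g\|\le4\xi$. Otherwise move by $-\xi g/\|g\|$ and repeat.

Each move decreases $F$ by at least $3\xi^2-\xi^2/2=1/(10n)$. So there are at most $10n^2$ moves, and the iterates stay in $\mathcal B$. At the final point $\|\nabla F\|^2\le1/n$, and hence

$$(1-\epsilon)F(\mathbf w)\le\mathrm{opt}(\rho)+5\epsilon/2.\tag{A.1}$$

Since $\ell_\rho(\pi_{\mathbf w})\le\min\{1,F(\mathbf w)\}$, the output $\pi_{\mathbf w}$ has excess risk at most $4\epsilon$. $\square$

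## B PROOF OF THEOREM 1(a)

Set

$$\lambda_j=(16s)^j\ \ (j\le J),\qquad\tau=\min\{\alpha,1/(4k)\},\qquad\gamma=\tau^2/2,\qquad m=k+J+1,$$

and note that $\alpha=1/\lambda_J$. The letters $C,c$ denote positive absolute constants that do not depend on $K$. The letter $P$ denotes a quantity at most $(k\log n/\alpha)^{C}$. All three may change between lines. For large $K$, the hypothesis on $n$ implies each requirement $n\ge P$ below.

A twice continuously differentiable map is *tame* if it and its first two derivatives are bounded by $P$. Here signed measures carry the $\ell_1$ norm. Products and compositions of a bounded number of tame maps are tame.

Every loss below has a distribution $p$ as a subscript and is affine in $p$. The loss on an example $z$ is obtained by taking the point mass at $z$. The empirical risk is then the same expression with $p=p_S$.

### B.1 TESTING A CANDIDATE MEASURE

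For a signed measure with $\|\mu\|_1\le3$, let $G_j(\mu)$ be the distribution on $\mathcal H$ proportional to $e^{-\lambda_j\ell_\mu(h)}$. The Gibbs variational principle gives

$$\ell_\mu(G_j(\mu))\le\mathrm{opt}(\mu)+s/\lambda_j.\tag{B.1}$$

The unit vector $\sqrt{G_j(\mu)}$ is tame, because the logarithm of each coordinate has first and second derivatives bounded by $P$.

Fix a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\chi_0(x-i)^2=1$. A *trial at $\mu$* is the following experiment.

1. Run the learner, answering a query $\phi$ by $i\tau$ with probability $\chi_0(\langle\mu,\phi\rangle/\tau-i)^2$. Let $\pi$ be its output. On invalid answers its behavior is fixed arbitrarily.
2. Draw $h_j\sim G_j(\mu)$ for $j=1,\dots,J$.

The $m$ *tests* of the trial are the $k$ queries, $\ell(\pi;\cdot)$, and the functions $\ell(h_j;\cdot)$. A *letter* $\omega$ consists of an outcome of the trial, a uniformly chosen test, and a uniform sign. Let $\phi_\omega$ be the signed test and $\nu_\omega(\mu)$ the probability of $\omega$. The letters range over a finite set that does not depend on $\mu$.

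The vector $\sqrt{\nu(\mu)}$ is tame. It is obtained from a fixed unit vector by $m$ linear isometries, each of which splits every coordinate along a tame unit vector. The first two derivatives of the product are therefore bounded by $m^2P$.

Call $p$ *typical* if there is $\rho\in\mathcal P$ with two properties. First, $\max_h|\ell_p(h)-\ell_\rho(h)|\le\alpha$. Second, with probability at least $1-\alpha$ over the seed, every query that the learner can ask in any trial with that seed satisfies $|\langle p-\rho,\phi\rangle|\le\tau$.

Every $p\in\mathcal P$ is typical. Each seed has at most $k(11/\tau)^k$ possible queries. So for $S\sim\rho^n$, the inequalities of Hoeffding and Markov show that $p_S$ is typical except with probability

$$2|\mathcal H|e^{-2n\alpha^2}+2\alpha^{-1}k(11/\tau)^ke^{-n\tau^2/2}\le n^{-5}.$$

It suffices to construct a loss for which $S$ is good whenever $p_S$ is typical.

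Given $p$, call $\mu$ *settled* if, with probability at least $1-\alpha$, all tests of a trial at $\mu$ satisfy $|\langle p-\mu,\phi\rangle|\le2\tau$. If $\mu$ is not settled, then

$$\sum_{\omega:\ \langle p-\mu,\phi_\omega\rangle>2\tau}\nu_\omega(\mu)\ge\frac\alpha{2m}.\tag{B.2}$$

**Lemma B.1.** *If $p$ is typical and $\mu$ is settled, then $\ell_p(G_j(\mu))\le\mathrm{opt}(p)+18s/\lambda_j$ for all $j$.*

*Proof.* With probability at least $1-2\alpha$, all answers in the trial are within $4\tau\le1/k$ of their values under $\rho$. Replacing each invalid answer by the exact one defines a valid oracle. Hence $\mathbb E\ell_\rho(\pi)\le\mathrm{opt}(\rho)+3\alpha$ in the trial, and so $\mathbb E\ell_p(\pi)\le\mathrm{opt}(p)+5\alpha$.

Since $\mu$ is settled and $\|p-\mu\|_1\le4$, exchanging $p$ and $\mu$ changes the expected loss of $\pi$ or of $h_j$ by at most $2\tau+4\alpha\le6\alpha$. By (B.1),

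$$\mathbb E\ell_p(h_j)\le\mathbb E\ell_\mu(\pi)+s/\lambda_j+6\alpha\le\mathrm{opt}(p)+s/\lambda_j+17\alpha.\qquad\square$$

### B.2 THE SEARCH BLOCK

For $\vartheta\in\mathbb R^{\mathcal Z}$ let $\Psi(\vartheta)=2\log\big(|\mathcal Z|^{-1}\sum_z\cosh\vartheta_z\big)$. The standard properties of log-sum-exp give $\nabla\Psi(0)=0$, $\|\nabla\Psi\|_1\le2$, and

$$\Psi(\vartheta)\ge\max\{0,\,2\|\vartheta\|_\infty-2s\},\qquad\Psi(\vartheta+\vartheta')\le\Psi(\vartheta)+\langle\nabla\Psi(\vartheta),\vartheta'\rangle+\|\vartheta'\|_\infty^2.$$

Consider the tree of words $v$ with at most $\lceil3s/\gamma\rceil$ letters. Let $\vartheta_v$ be $\tau$ times the sum of $\phi_\omega$ over the letters of $v$. For distributions $p,q$ define

$$\mu_v=q+\nabla\Psi(\vartheta_v),\qquad e_v=\Psi(\vartheta_v)-\langle p-q,\vartheta_v\rangle+\gamma|v|.$$

The root has $\mu_\emptyset=q$ and $e_\emptyset=0$. Every leaf has $e_v\ge1$. Moreover,

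$$\langle p-\mu_v,\phi_\omega\rangle>2\tau\quad\Longrightarrow\quad e_{v\omega}\le e_v-2\tau^2+\tau^2+\gamma=e_v-\gamma.\tag{B.3}$$

The variable $b$ has one coordinate for each nonempty word. We use the convention $b_\emptyset=1$, which is not counted in $\|b\|$. Put $\eta=\gamma\alpha/8$, $\zeta=\eta\alpha/(4m)$, and

$$E_p(q,b)=\frac12\sum_{v}e_vb_v^2-\eta\sum_{v\text{ not a leaf}}\ \sum_\omega\sqrt{\nu_\omega(\mu_v)}\,b_vb_{v\omega}.$$

Distinct nodes have disjoint sets of children, so $E_p$ is tame on $\|b\|\le3$.

Let $b\mapsto\hat b$ be a tame map into the ball of radius $3$ that is the identity on the ball of radius $2$. With $B=\{b\ge0:\|b\|\le1\}$, define

$$V_p(q,b)=E_p(q,\hat b)+\tfrac{\Lambda_1}2\,\mathrm{dist}(b,B)^2.$$

Here $\Lambda_1=P_0(P_0+1)/\zeta$, where $P_0\ge1$ is a tameness bound for the first term, uniform in $p$. Then $V_p$ is $P$-smooth and

$$-P\le V_p\le P(1+\|b\|^2),\qquad\|b\|\le P(1+\|\nabla_bV_p\|).\tag{B.4}$$

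**Lemma B.2.** *(a) If $\|\nabla_bV_p(q,b)\|\le\zeta$, then $\|b\|\le2$. In addition, either $q$ is settled, or $\|b\|\ge3/4$ and the nonempty words with $\mu_v$ unsettled have $\sum b_v^2\le4\alpha$.*

*(b) If $\|p-q\|_1\le\tau/4$, then $\nabla_b^2E_p\succeq(\gamma/4)I$. If also $\|\nabla_bV_p(q,b)\|\le\zeta$, then $\|b\|\le1/2$.*

*Proof.* (a) Let $\tilde b$ be the projection of $b$ onto $B$. The choice of $\Lambda_1$ gives $\|b-\tilde b\|\le\zeta/P_0$. Hence $r=\nabla_bE_p(q,\tilde b)+\Lambda_1(b-\tilde b)$ has norm at most $2\zeta$.

The vector $\Lambda_1(b-\tilde b)$ is normal to $B$ at $\tilde b$. It therefore equals $\kappa\tilde b-o$, where $\kappa\ge0$, $o\ge0$, $o_v\tilde b_v=0$ and $\kappa(1-\|\tilde b\|)=0$. Thus

$$(e_v+\kappa)\tilde b_v=\eta M_v+o_v+r_v,\tag{B.5}$$

where $M_v\ge0$ is the weighted sum of $\tilde b$ over the parent and the children of $v$, and $\|M\|\le3$.

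Squaring (B.5) on the support of $\tilde b$ gives $\sum(e_v+\kappa)^2\tilde b_v^2\le16\eta^2$, the sum being over nonempty words. So those with $e_v+\kappa>\gamma$ have $\sum\tilde b_v^2\le\alpha/2$.

Let $W$ be the set of words, possibly including the root, with $\mu_v$ unsettled and $e_v+\kappa\le\gamma$. None of them is a leaf. For $v\in W$ and $\omega$ as in (B.2), inequality (B.3) gives $e_{v\omega}+\kappa\le0$. Then (B.5) at $v\omega$ gives $|r_{v\omega}|\ge\eta\sqrt{\nu_\omega(\mu_v)}\,\tilde b_v$. Summing the squares,

$$\sum_{v\in W}\tilde b_v^2\le\frac{2m}{\alpha\eta^2}\cdot4\zeta^2\le\frac\alpha2.$$

In particular the root is not in $W$. If $q$ is unsettled, this forces $\kappa>\gamma$, and so $\|\tilde b\|=1$. The claims now follow from $\|b-\tilde b\|\le\zeta$.

(b) Here $e_v\ge\gamma|v|-\tau^2|v|/4\ge\gamma/2$ for nonempty $v$. The Hessian is therefore at least $\gamma/2-2\eta\ge\gamma/4$. So $V_p(q,\cdot)$ is $\gamma/4$-strongly convex on the ball of radius $2$. Its gradient at $0$ has norm $\eta$, and hence $\|b\|\le4(\eta+\zeta)/\gamma\le1/2$. $\square$

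### B.3 THE MEMORY BLOCK

Put $\delta=1/(J\log3n)$, so that $1+\delta n\le2n/J$. Let $\varphi$ be the inverse of $\theta\mapsto\theta+\delta\operatorname{arsinh}(n\theta)$. Writing $\theta=\varphi(t)$ and $\bar\theta=\sqrt{\theta^2+n^{-2}}$, we have

$$\varphi'(t)=\frac{\bar\theta}{\bar\theta+\delta}\in\Big[\frac J{2n},1\Big],\qquad|\varphi''|\le\varphi'/\delta,\qquad|t|\le2\max\{1,|\theta|\}.\tag{B.6}$$

For $t\in\mathbb R^{\mathcal Z}$ define

$$U_p(t)=\sum_z\int_0^{t_z}\varphi\ -\langle p,t\rangle+2,\qquad\Gamma(t)=U_p(t)-\min U_p.$$

The function $U_p$ is $1$-smooth and $J/(2n)$-strongly convex. Its gradient is $\theta-p$, where $\theta_z=\varphi(t_z)$. It is nonnegative, because its minimizer $t^*$ lies in $[0,2]^{\mathcal Z}$.

We decode $t$ by smoothed rounding. Let $r_0=c_0\delta\tau^2$ for a small absolute constant $c_0$, and put

$$\iota=\frac{r_0}{4n|\mathcal Z|},\qquad r_1=\frac{r_0}{48},\qquad\Lambda_2=\frac{\log(2/\iota)}{\delta r_1}.$$

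Let $\mathrm{rd}$ denote rounding to the nearest point of $\{0,1/n,\dots,1\}$, and let $X$ be a standard logistic variable. Define

$$\psi_z=\mathbb E\,\mathrm{rd}\big(\varphi(t_z+X/\Lambda_2)\big),\qquad q(t)=\psi/\|\psi\|_1.$$

As a function of $t_z$, $\psi_z$ is a positive combination of sigmoids. So $|\psi_z'|\le\Lambda_2\psi_z$ and $|\psi_z''|\le\Lambda_2^2\psi_z$. With $\|\xi\|_q^2=\sum_zq_z\xi_z^2$, differentiation gives

$$\|\mathrm dq[\xi]\|_1\le2\Lambda_2\|\xi\|_q,\qquad\|\mathrm d^2q[\xi,\xi]\|_1\le6\Lambda_2^2\|\xi\|_q^2.\tag{B.7}$$

Since $\|\xi\|_q\le\|\xi\|_\infty$, the map $q$ is tame. For the same reason, the $t$-gradient of a $P$-Lipschitz function of $q(t)$ has $\ell_1$ norm at most $P$.

**Lemma B.3.** *Let $p=p_S$ for some $S\in\mathcal Z^n$.*

*(a) If $\theta-p=x+x'$ with $\|x'\|_1\le1$, then*

$$\|q-p\|_1\le C(n\|x\|^2+\|x'\|_1)+r_0,\qquad\Gamma\le C(n\|x\|^2/J+\|x'\|_1).$$

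*(b) If $\Gamma\le r_0$, then $\|q-p\|_1\le\tau/4$, $\|t\|_\infty\le4$, and $q_z\le C\varphi'(t_z)$ for all $z$.*

*Proof.* (a) Fix $z$, and write $\Delta_z=|\theta_z-p_z|$ and $\theta'=\varphi(t_z+X/\Lambda_2)$. Except with probability $\iota$, we have $|X|/\Lambda_2\le\delta r_1$. Then $\operatorname{arsinh}(n\theta')$ is within $r_1$ of $\operatorname{arsinh}(n\theta_z)$, so

$$|\theta'-\theta_z|\le2r_1\bar\theta_z\le2r_1(\Delta_z+p_z+1/n).\tag{B.8}$$

Put $a=|\theta'-p_z|$. The error $|\mathrm{rd}(\theta')-p_z|$ is at most $2a$, and it vanishes if $a<1/(2n)$. If $a\ge1/(2n)$, then (B.8) gives $a\le\frac32\Delta_z+3r_1p_z$. In that case either $a\le3|x_z|$, so that $a\le2na^2\le18nx_z^2$, or $a\le3|x'_z|+6r_1p_z$. Summing over $z$,

$$\|\psi-p\|_1\le36n\|x\|^2+6\|x'\|_1+r_0/2.\tag{B.9}$$

Normalizing $\psi$ at most doubles this error, which proves the first bound.

For the second, convexity and (B.6) give

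$$\Gamma\le\langle x+x',t-t^*\rangle\le\|x\|\sqrt{4n\Gamma/J}+\|x'\|_1(6+2\|x\|).$$

Solving for $\Gamma$ and using $n\ge J$ proves the claim.

(b) A change of variables shows that

$$\Gamma=\sum_z\int_{p_z}^{\theta_z}(r-p_z)(\varphi^{-1})'(r)\,dr\ge\sum_z\frac{\Delta_z^2}2\Big(1+\frac\delta{\Delta_z+p_z+1/n}\Big).$$

Thus $|\theta_z|\le2$ and $|t_z|\le4$. Let $x$ be the restriction of $\theta-p$ to the coordinates with $\Delta_z+p_z\le1/n$, and let $x'$ be the rest. Then $n\|x\|^2\le4\Gamma/\delta$. By Cauchy-Schwarz, $\|x'\|_1^2\le(4\Gamma/\delta)(\|x'\|_1+1)$. For small $c_0$, (B.9) gives $\|\psi-p\|_1\le\tau/8$. Hence $\|q-p\|_1\le\tau/4$ and $q_z\le2\psi_z$. Finally, (B.8) and $\mathrm{rd}(\theta')\le2|\theta'|$ give $\psi_z\le\min\{1,4\bar\theta_z\}\le8\varphi'(t_z)$. $\square$

### B.4 THE PREDICTION BLOCK

Fix $\lambda\in\{\lambda_1,\dots,\lambda_J\}$. Define convex functions $R,N$ on $\mathbb R_+$ with $R(0)=N(1)=0$ as follows. The derivative $R'(x)$ is $\lambda^{-1}\log x$ clipped to $[-3,3]$, and $N'(x)$ is $\lambda\log x$ clipped to $[-5,5]$. For $\pi\in\mathbb R_+^{\mathcal H}$ and $u=u_+-u_-\in\mathbb R^{\mathcal H}$ put

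$$I_p(\pi)=\ell_p(\pi)+\sum_hR(\pi_h)+N(\|\pi\|_1),\qquad T_p(u)=I_p(u_+^2)+\|u_-\|^2,$$

where squares and products of vectors are taken coordinatewise.

With $d=\nabla I_p(u_+^2)$ we have $\nabla T_p=2u_+d-2u_-$ and $\|d\|_\infty\le9$. Also $d\ge2$ whenever $\|u_+\|^2\ge2$. It follows that $T_p$ is coercive and $C\lambda$-smooth, and that

$$|T_p(u)|\le C(1+\|u\|^2),\qquad\|\nabla T_p(u)\|\ge2\|u\|-3.\tag{B.10}$$

Let $Z_p=\sum_he^{-\lambda\ell_p(h)}$ and define

$$\pi^*_h(p)=e^{-\lambda\ell_p(h)}Z_p^{-\lambda^2/(1+\lambda^2)},\qquad u^*(p)=\sqrt{\pi^*(p)}.$$

Since $|\log Z_p|\le\lambda$, we have $|\lambda\log\|\pi^*\|_1|\le1$ and $|\lambda^{-1}\log\pi_h^*|\le2$. No clipping occurs at $\pi^*$, and substitution gives $\nabla I_p(\pi^*)=0$. So $\pi^*(p)$ minimizes $I_p$, and $u^*(p)$ minimizes $T_p$. The map $u^*$ is tame, and

$$|\log u_h^*(q)-\log u_h^*(p)|\le\lambda\|q-p\|_1.\tag{B.11}$$

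**Lemma B.4.** *(a) For each $u$ there is a distribution $\bar\pi(u)$ such that $T_p(u)\ge\ell_p(\bar\pi(u))-3s/\lambda$ for all $p$. Every distribution $\pi$ satisfies $I_p(\pi)\le\ell_p(\pi)$.*

*(b) With $D=\|q-p\|_1$, we have $I_p(\pi^*(q))-\min I_p\le C\min\{\lambda D^2,D\}$.*

*Proof.* (a) Let $\pi=u_+^2$ and $M=\|\pi\|_1$. If $M\ge1$, normalize $\pi$. Otherwise add the missing mass to a fixed hypothesis. The result satisfies $\ell_p(\bar\pi)\le\ell_p(\pi)+(1-M)_+$.

Integrating $R'(x)\ge-\lambda^{-1}\big(\log|\mathcal H|+\log_+\frac1{|\mathcal H|x}\big)$ gives

$$\sum_hR(\pi_h)\ge-\frac{M\log|\mathcal H|+1}\lambda\ge-\frac s\lambda-(M-1)_+.$$

Also $N(M)\ge|M-1|-2/\lambda$, since $|N'(x)|\ge1$ when $|x-1|\ge2/\lambda$. Adding these bounds proves the first claim. The second holds because $R\le0$ on $[0,1]$.

(b) Since $\pi^*(q)$ minimizes $I_q$, the gap is at most $(\ell_p-\ell_q)(\pi^*(q)-\pi^*(p))\le D\|\pi^*(q)-\pi^*(p)\|_1$. Both vectors have mass at most $2$, and (B.11) bounds their distance by $C\min\{\lambda D,1\}$. $\square$

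The function $T_p$ has non-optimal stationary points with vanishing coordinates. The next lemma describes the effect of a weak upward push $a$ on the coordinates that lie below a guide $g$.

**Lemma B.5.** *Let $0<\sigma\le1$, $\|u\|\le3$ and $g\ge0$. Suppose that $\|a\|\le\sigma^2$, that $a\ge\sigma^2(g-u)_+/9$, and that $a_h=0$ whenever $u_h\ge g_h$. Put $r=\nabla T_p(u)-a$.*

*(a) If $\pi\ge0$, $\|\pi\|_1\le2$ and $\sqrt\pi\le3g$, then $T_p(u)\le I_p(\pi)+C(\sigma^2+\|r\|/\sigma^2)$.*

*(b) If $u^*(p)/3\le g\le u^*(p)$, then $\|u-u^*(p)\|\le C\lambda^3\sigma^{-4}\|r\|$.*

*Proof.* (a) Convexity of $I_p$ gives

$$T_p(u)\le I_p(\pi)+\tfrac12\langle u,\nabla T_p(u)\rangle-\langle d,\pi\rangle.$$

The middle term is at most $\frac32(\|r\|+\sigma^2)$. If $d_h<0$, then

$$|r_h|\ge2(u_h)_+|d_h|+\sigma^2(g_h-u_h)_+/9\ge\sigma^2|d_h|g_h/81.$$

Therefore $-\langle d,\pi\rangle\le3\sum_{d_h<0}|d_h|g_h\sqrt{\pi_h}\le C\|r\|/\sigma^2$.

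(b) Write $u^*=u^*(p)$ and $\Delta=N'(\|u_+\|^2)-N'(\|u^*\|^2)$. Then $r=r'+2\Delta u_+$, where

$$r'_h=2(u_h)_+\big[R'((u_h)_+^2)-R'(u_h^{*2})\big]-2(u_h)_--a_h.$$

Every nonzero term of $r_h'$ has the sign of $u_h-u_h^*$. If $u_h\ge u_h^*/6$, there is no clipping, and

$$|r_h'|\ge\frac4\lambda u_h\Big|\log\frac{u_h}{u_h^*}\Big|\ge\frac2{3\lambda}|u_h-u_h^*|.$$

If $u_h<u_h^*/6$, then $|r_h'|\ge a_h\ge\sigma^2|u_h-u_h^*|/45$. So in all cases $|r_h'|\ge c_1|u_h-u_h^*|$ with $c_1=\sigma^2/(45\lambda)$.

If $\Delta\ne0$, let $Y$ be the set of coordinates on which $u-u^*$ has the sign of $\Delta$. On $Y$ we have $|r_h|\ge|r'_h|$. The difference $\|u_+\|^2-\|u^*\|^2$ also has the sign of $\Delta$, so its absolute value is at most $5\|(u-u^*)_Y\|\le5\|r\|/c_1$. As $N'$ is $2\lambda$-Lipschitz, $|\Delta|\le10\lambda\|r\|/c_1$. The claim follows from $c_1\|u-u^*\|\le\|r\|+6|\Delta|$. $\square$

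### B.5 THE SURROGATE

The parameters are $t$, $b$ and $u=(u_1,\dots,u_J)$. An index $j$ marks the objects of Section B.4 with $\lambda=\lambda_j$. From now on $q=q(t)$.

Fix a tame function $\chi(b)\in[0,1]$ that vanishes for $\|b\|\le1/2$ and equals $1$ for $\|b\|\ge3/4$. For each $j$ and $h$ define the vector

$$A_{j,h}=\Big(\tfrac12u^*_{j,h}(q),\ \big(\chi(b)\,\hat b_v\sqrt{G_j(\mu_v)_h}\big)_{v\neq\emptyset}\Big),\qquad g_{j,h}=\|A_{j,h}\|.$$

The map $(q,b)\mapsto A_j=(A_{j,h})_h$ is tame and does not depend on $p$. It satisfies $\|A_j\|^2\le10$.

Let $\Delta_j$ be the distance from $(A_j,u_j)$ to the convex cone $\{(A,u):\|A_h\|\le u_h\ \forall h\}$, and put $Q_j=\sqrt{1+\Delta_j^2}-1$. As a function of $(A_j,u_j)$, $Q_j$ is $1$-smooth, and its gradient has norm at most $\min\{1,\Delta_j\}$.

Dropping indices, the contribution of one $h$ to $\Delta_j^2$ is $0$ if $u\ge g$, is $(g-u)^2/2$ if $|u|\le g$, and is $g^2+u^2$ if $u\le-g$. Consequently, when $\|u_j\|\le3$, the vector $a=-\sigma^2\nabla_{u_j}Q_j$ satisfies the hypotheses of Lemma B.5 with guide $g_j$.

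With $\epsilon_1=\epsilon/6$, define

$$F_p=\epsilon_1\big[U_p(t)+\sigma V_p(q,b)+1\big]+\frac1J\sum_{j=1}^J\big[T_{j,p}(u_j)+\sigma^2Q_j\big]+\frac1J.\tag{B.12}$$

The model is $\pi_{\mathbf w}=\frac1J\sum_j\bar\pi(u_j)$.

All bounds denoted by $P$ are independent of $\sigma$. We take $1/\sigma$ to be a large fixed power of $k\log n/\alpha$, so that each product $P\sigma$ below is as small as required. We write $P'$ for polynomial bounds that may depend on $1/\sigma$.

Since $U_p\ge0$, $\sigma V_p\ge-1$ and $\sum_j3s/\lambda_j\le1$, Lemma B.4(a) gives $f(\mathbf w;z)\ge\ell(\pi_{\mathbf w};z)$. Also $f(0;z)\le6$. Evaluating at $t=0$, $b=0$, with each $u_j$ the indicator of a best hypothesis, gives

$$\min F_p\le\mathrm{opt}(p)+3\epsilon_1+4\sigma^2+1/J\le\mathrm{opt}(p)+\epsilon.$$

It remains to prove the PL inequality and bound the condition number.

**Lemma B.6.** *Let $p=p_S$ be typical. At any point, put $x=\nabla_tF_p/\epsilon_1$ and $y=\|\nabla_{(b,u)}F_p\|$. Then*

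$$F_p-\min F_p\le\frac{Cn}J\|x\|^2+P'y^2.$$

*Proof.* Let $\Gamma_j=T_{j,p}(u_j)-\min T_{j,p}$ and $D=\|q-p\|_1$. By (B.7), $\theta-p=x+x'$ with $\|x'\|_1\le P\sigma$. For small $\sigma$, Lemma B.3(a) gives

$$\Gamma\le Cn\|x\|^2/J+r_0/2,\qquad D\le Cn\|x\|^2+2r_0.\tag{B.13}$$

Comparing each term of (B.12) with its infimum and using (B.4),

$$F_p-\min F_p\le\Gamma+\frac1J\sum_j\Gamma_j+P\sigma(1+\|b\|^2+\|u\|^2).\tag{B.14}$$

Put $y_0=\sigma^4/J$. We distinguish three cases.

**Case 1: $y>y_0$.** By (B.4) and (B.10), $\|b\|+\|u\|\le P'(1+y)$. Then (B.10), (B.13) and (B.14) bound the gap by $Cn\|x\|^2/J+P'(1+y^2)$. This suffices because $1\le y^2/y_0^2$.

In the other two cases $y\le y_0$. Then $\|\nabla_bV_p\|\le(y_0+P\sigma^2)/(\epsilon_1\sigma)\le\zeta$, so Lemma B.2(a) applies. Also $\|u_j\|\le3$ by (B.10). So Lemma B.5 applies to every $j$, with $\|r\|\le Jy\le\sigma^4$.

**Case 2: $y\le y_0$ and $\Gamma>r_0$.** We apply Lemma B.5(a) to two choices of $\pi$.

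The first is $\pi_j^*(q)$, whose square root is at most $2g_j$. Lemma B.4(b) gives $\Gamma_j\le C\min\{\lambda_jD^2,D\}+C\sigma^2$.

The second is $G_j(q)$ if $q$ is settled, and $\|b\|^{-2}\sum_{v\ne\emptyset}b_v^2G_j(\mu_v)$ otherwise. In the latter case Lemma B.2(a) gives $3/4\le\|b\|\le2$, so $\chi(b)=1$ and $\hat b=b$. In both cases $\sqrt\pi\le3g_j$. Lemmas B.1 and B.2(a) give $\ell_p(\pi)\le\mathrm{opt}(p)+18s/\lambda_j+8\alpha$. By Lemma B.4(a), $\Gamma_j\le Cs/\lambda_j+C\sigma^2$.

Combining the two bounds with (3.2) gives

$$\frac1J\sum_j\Gamma_j\le\frac{CD}J+C\sigma^2.$$

By (B.13) and (B.14), the gap is at most $Cn\|x\|^2/J+Cr_0$. Finally, $\Gamma>r_0$ and (B.13) imply $r_0\le Cn\|x\|^2/J$.

**Case 3: $y\le y_0$ and $\Gamma\le r_0$.** Lemmas B.3(b) and B.2(b) give $D\le\tau/4$ and $\|b\|\le1/2$. Hence $g_j=u_j^*(q)/2$. Since $\lambda_jD\le1/4$, inequality (B.11) yields $u_j^*(p)/3\le g_j\le u_j^*(p)$. In particular $(A_j,u_j^*(p))$ lies in the cone. Lemma B.5(b) and smoothness now give

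$$\Delta_j\le\|u_j-u_j^*(p)\|\le P'y,\qquad\Gamma_j+Q_j\le P'y^2.\tag{B.15}$$

Let $H(t,b)=U_p(t)+\sigma V_p(q(t),b)$, and consider the convex set $\mathcal R=\{\Gamma\le r_0\}\times\{\|b\|\le2\}$. We claim that

$$H-\tfrac12U_p-\tfrac{\sigma\gamma}{16}\|b\|^2\quad\text{is convex on }\mathcal R.\tag{B.16}$$

The distance term in $V_p$ is convex. By (B.7) and Lemmas B.2(b) and B.3(b), the second derivative of the remaining terms in a direction $(\xi,\xi')$ is at least

$$(c-P\sigma)\|\xi\|_q^2-P\sigma\|\xi\|_q\|\xi'\|+\tfrac{\sigma\gamma}8\|\xi'\|^2.$$

This is nonnegative for small $\sigma$, which proves (B.16).

The coercive function $F_p$ has a global minimizer $(t^\circ,b^\circ,u^\circ)$. There $x=0$ and $y=0$, so $(t^\circ,b^\circ)\in\mathcal R$ by (B.13) and Lemma B.2(a). Put $\xi=t-t^\circ$ and

$$\mathcal D=U_p(t^\circ)-U_p(t)+\langle\nabla U_p(t),\xi\rangle.$$

We need two lower bounds on $\mathcal D$. Strong convexity gives $\mathcal D\ge J\|\xi\|^2/(4n)$. For the second, note that $\|\xi\|_\infty\le8$, and that by (B.6) $\varphi'\ge\varphi'(t_z)/e$ within distance $\delta$ of $t_z$. Integrating over the first $\delta/8$ fraction of the segment from $t$ to $t^\circ$ gives

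$$\mathcal D\ge c\delta\sum_z\varphi'(t_z)\xi_z^2\ge c\delta\|\xi\|_q^2.$$

The $(t,b)$-gradients of $H$ and $F_p/\epsilon_1$ differ only through the terms $Q_j$. By (B.7) and (B.15),

$$\langle\nabla_tH,\xi\rangle\le\|x\|\|\xi\|+P'y\|\xi\|_q,\qquad\|\nabla_bH\|\le P'y.$$

Using (B.16), and then Young's inequality with both lower bounds on $\mathcal D$,

$$\begin{aligned}H(t,b)-H(t^\circ,b^\circ)&\le\|x\|\|\xi\|+P'y\big(\|\xi\|_q+\|b-b^\circ\|\big)-\tfrac12\mathcal D-\tfrac{\sigma\gamma}{16}\|b-b^\circ\|^2\\&\le Cn\|x\|^2/J+P'y^2.\end{aligned}$$

By (B.15), the other terms of (B.12) exceed their values at the minimizer by at most $P'y^2$. $\square$

*Proof of Theorem 1(a).* In (B.12), the term $\epsilon_1U_p$ is $\epsilon_1$-smooth. For small $\sigma$, the terms containing $V_p$ and the $Q_j$ are together $\epsilon_1$-smooth. The remaining part depends only on $u$ and is $C\lambda_J$-smooth.

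Substitute $(b,u)=\varrho\,(b',u')$ with $\varrho^2=\epsilon_1/(C\lambda_J)\le1$, and take $\mathbf w=(t,b',u')$. Every $f(\cdot;z)$ is then $L$-smooth with $L=3\epsilon_1$. For typical $p_S$, Lemma B.6 becomes

$$F_S(\mathbf w)-\hat F_S\le\max\Big\{\frac{Cn}{J\epsilon_1^2},\ \frac{P'}{\varrho^2}\Big\}\|\nabla F_S(\mathbf w)\|^2.$$

For large $K$ and $n\ge(k/\alpha)^K$, the first entry is the larger. So (3.1) holds with $L/\beta=6Cn/(J\epsilon_1)=36Cn/(J\epsilon)$. This is at most $\epsilon n$ once $K\ge36C$. $\square$

## C PROOFS ON APPLICATIONS

*Proof of Theorem 2.* For the first inequality, take the deterministic learner of Theorem 1(b) and replace its output by the weighted majority vote. This at most doubles the error, to $8\epsilon\le1/4$. Halving the tolerance and rounding the answers to multiples of $1/k$ leaves at most $(2k+3)^k$ possible outputs.

For the second, let $k=\mathrm{SQ}(\mathcal C)$ and $0<\alpha'<1/2$. We use the standard boosting argument. Given $h_1,\dots,h_i$, reweight $\rho$ by $2^{-y(h_1(x)+\dots+h_i(x))/2}$. The reweighted distribution is realizable. By Markov's inequality, one run of the learner has error at most $0.3$ on it with probability at least $1/6$. Repeating and testing therefore gives $h_{i+1}$ with error at most $1/3$, with high probability. The mean weight then shrinks by a factor $2\sqrt2/3$.

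After $O(\log(1/\alpha'))$ rounds, each with $O(\log(1/\alpha'))$ repetitions, the majority vote has expected error at most $\alpha'$. All weights and their inverses are polynomial in $1/\alpha'$. So each query to a reweighted distribution can be answered by two queries to $\rho$ of polynomially smaller tolerance.

We obtain a $((k/\alpha')^{O(1)},\alpha')$-learner for the class $\mathcal H'$ consisting of $\mathcal C$ and these majority votes. This problem has size $s=O(s_0+k\log(1/\alpha'))$. The choice $\alpha'=(Jks_0)^{-CJ}$, with $C$ large, ensures $\alpha'\le(16s)^{-J}$. Now apply Theorem 1(a). Every realizable sample has $p_S\in\mathcal P$ and $\mathrm{opt}(p_S)=0$, so it is good. $\square$

A class has *margin* $\gamma$ if there are vectors $\mathbf a_c,\mathbf a_x$ of norm at most $1$ with $c(x)\langle\mathbf a_c,\mathbf a_x\rangle\ge\gamma$ for all $c$ and $x$.

**Lemma C.1.** *If $\mathcal C$ has an $(n,\epsilon)$-surrogate with convex losses and $\epsilon\le1/32$, then it has margin $1/(36n^3)$.*

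*Proof.* Use the normalization and the ball $\mathcal B$ of Appendix A. Its radius is $R=2n^{3/2}$, and the losses are $G$-Lipschitz on it with $G=3n^{3/2}$. By (A.1), every distribution labeled by $c$ has risk at most $1/6$ at some point of $\mathcal B$. The minimax theorem then gives $\mathbf w_c\in\mathcal B$ with $f(\mathbf w_c;x,c(x))\le1/6$ for all $x$.

The sets $K_{x,y}=\{\mathbf w\in\mathcal B:f(\mathbf w;x,y)\le1/6\}$ are convex. Since $f(\mathbf w;x,1)+f(\mathbf w;x,-1)\ge1$, the sets $K_{x,1}$ and $K_{x,-1}$ are at distance at least $2/(3G)$. Separating them gives $\|\mathbf e_x\|\le1$ and $|t_x|\le R$ with

$$c(x)\big(\langle\mathbf w_c,\mathbf e_x\rangle-t_x\big)\ge1/(3G).$$

If one of the two sets is empty, take $\mathbf e_x=0$ and $t_x=\pm R$. The vectors $(\mathbf w_c,R)/(\sqrt2R)$ and $(\mathbf e_x,-t_x/R)/\sqrt2$ have margin $1/(6GR)$. $\square$

*Proof of Theorem 3.* Halfspaces on $\{0,1\}^d$ are learnable from statistical queries in polynomial time under every distribution (Blum et al., 1998; Dunagan & Vempala, 2008). So are decision lists (Kearns, 1998). Both classes have $s_0=\mathrm{poly}(d)$, and Theorem 2 gives the upper bounds. Parities have $\mathrm{SQ}(\mathcal C)=2^{\Omega(d)}$ (Kearns, 1998), so Theorem 2 also gives the last row.

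For the remaining entries, the margin of a sign matrix is at most $8$ times its discrepancy (Linial & Shraibman, 2009). Ahmed et al. (2024) show that the matrix of the predicate $x_1y_1+y_2\ge x_2$, with both inputs in $[m]\times[m^2]$, has discrepancy $O(m^{-1/2}\log^{3/2}m)$. Take $m=2^{\lfloor d/3\rfloor}$ and write $(y_1,y_2)$ in binary. Each row is then a halfspace on $\{0,1\}^d$, so halfspaces have margin at most $2^{-\Omega(d)}$.

Buhrman et al. (2007) show that the matrix $\text{ODD-MAX-BIT}(x\wedge y)$ on $\{0,1\}^d\times\{0,1\}^d$ has discrepancy $2^{-\Omega(d^{1/3})}$. Its rows are decision lists. Lemma C.1 turns these two margin bounds into the stated bounds on $n$. $\square$
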